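# $\mathcal H$-Consistency vs. Trainability: Sharp Thresholds for One-vs-All Surrogates on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) made one-vs-all surrogates realizable $\mathcal H$-consistent for linear classifiers by transforming the linear scores so that exactly the winning classes receive nonnegative outputs. The resulting training problem is non-convex. We ask whether this sign property itself forces a bad optimization landscape. We consider all continuous transformations of the score differences that have the sign property and diverge at infinity, with $n\ge3$ classes, a convex base loss such as the logistic or hinge loss, and a weight $\lambda\ge1$ on the positive class. There are two sharp thresholds. Some transformation makes training convex if and only if $\lambda\ge n-1$. Some transformation avoids spurious local minima on all linearly separable distributions if and only if $\lambda\ge n-3$. Subtracting the midpoint of the two largest scores attains both. For the usual unweighted surrogate, spurious minima can therefore be avoided with at most four classes. With five or more, every such transformation has, on some separable distribution, a local minimum whose error is nearly that of random guessing or worse. The original transformation fails already with three classes. The proofs rest on a characterization of the losses that cannot trap linear models on separable data.

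## 1 Introduction and Background

Long and Servedio (2013) showed that a Bayes consistent surrogate, minimized over linear scoring functions, can fail to classify linearly separable data. One-vs-all surrogates illustrate the problem: a class of a linear multiclass model is a polyhedron, which a single linear function need not separate from the other classes. Zhang and Agarwal (2020) resolved this with the class $\mathcal F_{\rm spwlin}$ of scoring functions

$$f_y(x)=\min_{k\ne y}\big\{(w_y-w_k)^\top x+(b_y-b_k)\big\}.$$

Their Lemma 1 states that $f_y(x)\ge0$ exactly when $y$ maximizes the linear scores. We call this the *sign property*. It allows all $n$ binary problems to be solved at once, and it drives their proof of realizable $\mathcal H_{\rm lin}$-consistency.

That guarantee, like later $\mathcal H$-consistency bounds (Awasthi et al., 2022), applies to models whose surrogate risk is nearly optimal. It does not say whether descent methods find such models. Since many other scoring classes have the sign property, we ask: *can a scoring class with the sign property also have a benign optimization landscape?*

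**Our results.** We study scoring classes obtained by passing linear scores through a *sign layer*, a continuous, diverging map with the sign property (Definition 1). With weight $\lambda\ge1$ on the positive term of the surrogate, the answer is as follows.

| Weight | Best possible behavior of a sign layer over all separable distributions |
|---|---|
| $\lambda\ge n-1$ | Convex risk |
| $n-3\le\lambda<n-1$ | No spurious local minima, but convexity is impossible |
| $\lambda<n-3$ | Spurious local minima on some distributions, with error at least $1-1/n-\epsilon$ |

A single layer achieves the first two rows, and with the logistic loss it has a mistake bound independent of $n$. The class $\mathcal F_{\rm spwlin}$ behaves as in the last row for every $n\ge3$ and every $\lambda\geq 1$. With the unweighted logistic loss, there are even separable distributions on which gradient flow over $\mathcal F_{\rm spwlin}$ fails from every initialization in a prescribed ball.

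**Related work.** Wittner and Denker (1987) and Sontag and Sussmann (1991) gave sufficient conditions on an error function for descent to succeed on separable data. Their argument is that a separating model supplies a descent direction everywhere. It reappears in Soudry et al. (2018) and, for multiclass losses that decrease in every relative margin, in Ravi et al. (2024). The easy half of our Theorem 3 is this argument.

In the other direction, bad local minima have been exhibited for particular losses and architectures (Brady et al., 1989; Sontag and Sussmann, 1989; Auer et al., 1995; Laurent and von Brecht, 2018). To rule out *all* sign layers we need a general converse, valid for losses that are merely continuous. To our knowledge, this converse and the two thresholds are new. Convexifying a loss through its link function is well studied (Reid et al., 2012; Blondel et al., 2020), but those constructions do not impose the sign property.

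**Organization.** Section 2 gives definitions. Section 3 states the thresholds and Section 4 the characterization behind them. Section 5 treats gradient methods. All proofs are in the appendix.

**Notation.** Throughout, $n\ge3$ and $V=\{s\in\mathbb R^n:\sum_ks_k=0\}$. We identify vectors that differ by a multiple of the all-ones vector $\mathbf 1$, so functions on $V$ are shift-invariant functions on $\mathbb R^n$. We write $e_k$ for the standard basis vectors, $\sigma(t)=1/(1+e^{-t})$, and
$$C_y=\{s\in V: s_y>s_k\ \ \forall k\ne y\}.$$
Norms are Euclidean or Frobenius, and $\partial$ denotes the Clarke subdifferential.

## 2 Formal Definitions: Sign Layers, Separability, Traps

A *linear model* is an affine map $W:\mathbb R^d\to V$, with $W(x)_y=w_y^\top x+b_y$. It predicts an element of $\operatorname{argmax}W(x)$; our results hold for any tie-breaking rule. For a loss $L:[n]\times V\to\mathbb R_+$, let
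$$\mathrm{er}^L_D[W]=\mathbf E_{(X,Y)\sim D}\big[L(Y,W(X))\big].$$
A distribution $D$ is *separable* if it has bounded support and some $W^*$ satisfies $W^*(X)\in C_Y$ almost surely.

A *base loss* is a convex nonincreasing function $\phi:\mathbb R\to\mathbb R_+$ that is differentiable at $0$, with $\phi(0)>0$ and $\phi(t)\to0$ as $t\to\infty$. These conditions imply $\phi'(0)<0$. The logistic loss $\ln(1+e^{-t})$, the hinge loss and the exponential loss all qualify. For $\lambda\ge1$, the *one-vs-all surrogate* is
$$\psi_\lambda(y,f)=\lambda\,\phi(f_y)+\sum_{k\ne y}\phi(-f_k).$$
The usual surrogate has $\lambda=1$. The choice $\lambda=n-1$ balances the positive and negative terms.

**Definition 1 (Sign layer).** A *sign layer* is a continuous map $T:V\to\mathbb R^n$ such that:

- (T1) $T_y(s)\ge0$ if and only if $y\in\operatorname{argmax}s$.
- (T2) If $s$ has a unique largest coordinate, then $|T_k(ts)|\to\infty$ as $t\to\infty$, for every $k$.
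- (T3) $\|T(s)\|\to\infty$ as $\|s\|\to\infty$.

Its scoring class is $\mathcal F_T=\{T\circ W\}$, and its training loss is $L_T(y,s)=\psi_\lambda(y,T(s))$.

No smoothness, homogeneity or symmetry among the classes is required. The class $\mathcal F_{\rm spwlin}$ comes from the sign layer
$$T^{\rm sp}_y(s)=s_y-\max_{k\ne y}s_k .$$
We will compare it with the *midpoint layer*
$$T^{\rm mid}_y(s)=s_y-\mu(s),\qquad \mu(s)=\max_{i\ne j}\frac{s_i+s_j}{2}.$$
For both maps, (T1) follows by sorting $s$, and (T2) and (T3) follow from positive homogeneity.

**Definition 2 (Admissible loss).** A continuous loss $L:[n]\times V\to\mathbb R_+$ is *admissible* if:

- (L1) $L(y,ts)\to0$ as $t\to\infty$ whenever $s\in C_y$.
- (L2) There is $c>0$ such that $L(y,s)\ge c$ whenever $s\notin C_y$.
- (L3) $\sum_yL(y,s)\to\infty$ as $\|s\|\to\infty$.

It is *monotone* if $L(y,s)$ is nondecreasing in $s_k$ for every $k\ne y$. By shift invariance, this is equivalent to $L(y,s+z)\le L(y,s)$ for all $y$, all $s$ and all $z\in\overline{C_y}$.

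**Definition 3 (Spurious minimum, trap).** A local minimizer of $\mathrm{er}^L_D$ is *spurious* if it is not a global minimizer. A *trap* is a compact set of linear models on which the minimum risk is strictly smaller than the minimum over its boundary.

A trap contains a local minimizer, and no continuous path of nonincreasing risk leads from that minimizer out of the trap.

## 3 Sign Layers Allow Convexity Exactly When $\lambda\ge n-1$, and Avoid Spurious Minima Exactly When $\lambda\ge n-3$

The consistency argument of Zhang and Agarwal applies to every sign layer.

**Lemma 1.** *Let $T$ be a sign layer. Then $\operatorname{argmax}T(s)=\operatorname{argmax}s$, and if this set has at least two elements, then $T_y(s)=0$ for each element $y$. The loss $L_T$ is admissible. For every separable $D$,*
$$\inf_W\mathrm{er}^{L_T}_D[W]=0\qquad\text{and}\qquad \mathrm{er}^{\text{0-1}}_D[W]\le\mathrm{er}^{L_T}_D[W]/\phi(0)\quad\forall W.$$

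Consistency therefore does not distinguish among sign layers. Our main result determines what they can achieve for optimization.

**Theorem 2.** *Let $n\ge3$, let $\phi$ be a base loss, and let $\lambda\ge1$.*

*(a) If $\lambda\ge n-1$, then $L_{T^{\rm mid}}(y,\cdot)$ is convex for every $y$. If $\lambda<n-1$, no sign layer has this property.*

*(b) If $\lambda\ge n-3$, then the risk of $L_{T^{\rm mid}}$ has no spurious local minimum and no trap, for any separable distribution in any dimension.*

*(c) If $\lambda<n-3$, then for every sign layer $T$ and every $\epsilon>0$ there is a finitely supported separable distribution on $\mathbb R^{2n-2}\times[n]$ for which the risk of $L_T$ has a trap consisting of models with 0-1 error at least $1-1/n-\epsilon$.*

Point masses are separable, so convexity in (a) is equivalent to convexity of the risk on all separable distributions. For $\epsilon<1-1/n$, the local minimizer supplied by (c) is spurious by Lemma 1. Taking $\lambda=1$ gives the answer for the usual surrogate: **some sign layer avoids spurious local minima on all separable distributions if and only if $n\le4$.**

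Both thresholds come from one perturbation. Start with all scores equal and raise two of them together. The sign property holds their outputs at zero and forces the other $n-2$ outputs down. Among the labels that were not raised, each falling output hurts one label with weight $\lambda$ and helps $n-3$ labels with weight $1$. Among all labels, it helps $n-1$.

The sign property is essential here. For the logistic loss with $\lambda=1$, the function $\min_c\psi_1(y,s-c\mathbf 1)$ is convex in $s$. The minimizing shift solves $\sum_k\sigma(s_k-c)=1$ and so does not depend on $y$. This is an instance of the canonical link construction (Reid et al., 2012; Blondel et al., 2020), and it violates (T1).

## 4 An Admissible Loss Is Free of Traps Exactly When It Is Monotone

The perturbation above only shows that raising some wrong scores can lower the loss. The next result turns any such violation, however small, into a trap.

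**Theorem 3.** *Let $L$ be an admissible loss.*

*(a) Suppose $L$ is monotone, and let $W^*$ separate a separable distribution $D$. For every $W$, the function $t\mapsto\mathrm{er}^L_D[W+tW^*]$ is nonincreasing and tends to $0$. In particular, there are no traps.*

*(b) Suppose $L$ is not monotone. For every $\epsilon>0$ there is a finitely supported separable distribution on $\mathbb R^{2n-2}\times[n]$ for which some closed ball is a trap, and every model in this ball has 0-1 error at least $1-1/n-\epsilon$.*

The proof of (b) uses no derivatives. If no distribution raises the risk on an entire sphere around a reference model, then duality gives a random perturbation of that model which, on average, hurts no example. The geometry of the cones $C_y$ forces this perturbation to be a deterministic step toward the separating model, and this implies monotonicity.

## 5 Gradient Methods over $\mathcal F_{\rm spwlin}$ and over the Midpoint Class

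Traps might be harmless if descent seldom reached them. For $\mathcal F_{\rm spwlin}$, they can attract every trajectory of interest. A *gradient flow trajectory* is a locally absolutely continuous curve on $[0,\infty)$ with $\dot W(t)\in-\partial\,\mathrm{er}^L_D[W(t)]$ for almost all $t$.

**Theorem 4.** *Let $n\ge3$ and $L=L_{T^{\rm sp}}$.*

*(a) For every base loss and every $\lambda\ge1$, the loss $L$ is not monotone, so Theorem 3(b) applies.*

*(b) Let $\phi$ be logistic and $\lambda=1$. For every $R>0$ there is a finitely supported separable distribution, with instances in the unit ball of $\mathbb R^{2n-2}$, on which every gradient flow trajectory with $\|W(0)\|\le R$ is bounded and has 0-1 error at least $1/4$ at all sufficiently large times.*

The midpoint layer has quantitative guarantees, even where it is non-convex. Say that examples have *radius $\rho$ and margin $\gamma>0$* if each satisfies $\|(x,1)\|\le\rho$ and $W^*(x)_y-W^*(x)_k\ge\gamma$ for all $k\ne y$, for a common $W^*$ of norm $1$.

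**Theorem 5.** *Let $\phi$ be logistic, $\lambda\ge\max(1,n-3)$ and $L=L_{T^{\rm mid}}$. Consider examples with radius $\rho$ and margin $\gamma$.*

*(a) For every distribution $D$ on such examples, every $W$ and every $G\in\partial\,\mathrm{er}^L_D[W]$,*
$$\mathrm{er}^{\text{0-1}}_D[W]\le\frac{4\|G\|}{\lambda\gamma}.$$

*(b) On any sequence of $m\ge3$ such examples, online gradient descent started at $W_1$ with step size $1/(\lambda\rho^2)$ makes at most*
$$\frac{80\rho^2\ln m}{\gamma^2}+\frac{8\rho^2\|W_1\|}{\gamma}$$
*mistakes. At ties, the gradient may be computed using any pair that attains $\mu(s)$.*

## 6 Conclusion

The sign property secures consistency, but for the unweighted one-vs-all surrogate it forces spurious minima on some separable distributions once there are five classes. Weighting the positive term by at least $n-3$ and using the midpoint layer removes them. Weight $n-1$ restores convexity.

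Our negative results are worst-case statements. The distributions come from a duality argument, have dimension $2n-2$, and may have very small margins. They do not contradict good empirical performance of $\mathcal F_{\rm spwlin}$. We leave open the threshold for spurious minima in fixed low dimension, and we make no claim about non-separable data.

# Appendix

## A Proof of Lemma 1

*Proof.* If $y$ shares the maximum of $s$ with another class, lowering $s_y$ slightly makes $T_y$ negative. Continuity and (T1) then give $T_y(s)=0$. Together with (T1), this gives $\operatorname{argmax}T(s)=\operatorname{argmax}s$.

For $s\in C_y$, (T1) and (T2) give $T_y(ts)\to\infty$ and $T_k(ts)\to-\infty$ for $k\neq y$, which proves (L1). If $s\notin C_y$, then $T_k(s)\ge0$ for some $k\ne y$. This proves (L2) with $c=\phi(0)$, and hence the bound on the 0-1 error. Next,
$$\sum_yL_T(y,s)=\sum_k\big[\lambda\phi(T_k(s))+(n-1)\phi(-T_k(s))\big],$$
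so (L3) follows from (T3) and the fact that $\phi(-t)\to\infty$ as $t\to\infty$.

Finally, $L_T(y,\cdot)\le(\lambda+n-1)\phi(0)$ on $C_y$. Dominated convergence gives $\mathrm{er}^{L_T}_D[tW^*]\to0$. □

## B Proof of Theorem 2

*Proof.* Part 1 proves both impossibility statements. Parts 2 and 3 treat the midpoint layer. We use Theorem 3, which is proved independently in Appendix C.

**Part 1.** Let $T$ be a sign layer, $L=L_T$ and $\kappa=-\phi'(0)>0$. Fix $i\ne j$ and let $s^t=t(e_i+e_j)$ with $t>0$. By Lemma 1, $T(0)=0$ and $T_i(s^t)=T_j(s^t)=0$. For $k\notin\{i,j\}$, write $T_k(s^t)=-\tau_k<0$, and let $\tau$ be the sum of these $\tau_k$. As $t\downarrow0$ we have $\tau\to0$, and

$$L(y,s^t)-L(y,0)=\begin{cases}-\kappa\tau+o(\tau)&y\in\{i,j\},\\ \kappa\big((\lambda+1)\tau_y-\tau\big)+o(\tau)&y\notin\{i,j\}.\end{cases}$$

Summing gives
$$\sum_{y\notin\{i,j\}}\big[L(y,s^t)-L(y,0)\big]=\kappa(\lambda-n+3)\tau+o(\tau),\tag{1}$$
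$$\sum_{y\in[n]}\big[L(y,s^t)-L(y,0)\big]=\kappa(\lambda-n+1)\tau+o(\tau).\tag{2}$$

If $\lambda<n-3$, then (1) is negative for small $t$. Raising $s_i$ and $s_j$ therefore lowers the loss of some label $y\notin\{i,j\}$. Thus $L$ is not monotone, and Theorem 3(b) gives (c).

If $\lambda<n-1$, then for small $t$, (2) is negative for all pairs $\{i,j\}$ at once. The points $t(e_i+e_j)$ average to a multiple of $\mathbf 1$, which is $0$ in $V$. Hence $\sum_yL(y,\cdot)$ violates Jensen's inequality. This proves the second statement of (a).

**Part 2.** From now on $L=L_{T^{\rm mid}}$. Let $a(t)=-\phi'(-t)$. This function is defined outside a countable set, and is nonnegative and nondecreasing.

Suppose $\lambda\ge n-1$. The function $\Psi(s,c)=\psi_\lambda(y,s-c\mathbf 1)$ is jointly convex. If $c\ge\mu(s)$, then $s_k-c\le c-s_y$ for all $k\ne y$. So for almost all such $c$,
$$\frac{\partial\Psi}{\partial c}=\lambda a(c-s_y)-\sum_{k\ne y}a(s_k-c)\ \ge\ (\lambda-n+1)\,a(c-s_y)\ \ge\ 0 .$$
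Therefore $L(y,s)=\min\{\Psi(s,c):c\ge\mu(s)\}$. Since $\mu$ is convex, this is a partial minimization of a convex function over a convex set. It is thus convex in $s$, which completes (a).

**Part 3.** Suppose $\lambda\ge n-3$. We first show that $L$ is monotone. Fix $j\ne y$, vary only $s_j$, and write $f=T^{\rm mid}(s)$. While $s_j$ lies below the two largest other coordinates, $\mu$ is constant and only the term $\phi(-f_j)$ changes. That term is nondecreasing.

Afterwards $\mu=(s_i+s_j)/2$, where $s_i$ is a largest coordinate other than $s_j$. In this range $f_i=-f_j$, and $f_k\le\min(f_i,f_j)$ for $k\notin\{i,j\}$. For almost all $s_j$,
$$2\,\frac{\partial L}{\partial s_j}=a(f_j)+\lambda a(-f_y)-\sum_{k\notin\{j,y\}}a(f_k).$$

- If $i=y$, then $a(-f_y)=a(f_j)$, and each of the $n-2$ terms in the sum is at most $a(f_j)$.
- If $i\ne y$, then $-f_y\ge\max(f_i,f_j)$. Since $\lambda\ge1$, this gives $\lambda a(-f_y)\ge a(f_i)+(\lambda-1)a(f_j)$. Each of the $n-3$ terms with $k\ne i$ is at most $a(f_j)$.

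In both cases,
$$2\,\frac{\partial L}{\partial s_j}\ge(\lambda-n+3)\,a(f_j)\ge0.\tag{3}$$
As $L$ is locally Lipschitz, it is monotone. By Theorem 3(a) there are no traps.

To exclude all spurious local minima, we show that the decrease is strict. Suppose $L(y,s)>0$. Since $-f_k\ge f_y$ for $k\ne y$, we must have $\phi(f_y)>0$. A base loss is strictly decreasing wherever it is positive. Raising $s_y$ strictly increases $f_y$ and increases no other $f_k$, so it strictly lowers the loss. For $z\in C_y$, put $\delta=\min_{k\ne y}(z_y-z_k)>0$. Then $z-\delta e_y\in\overline{C_y}$, and so
$$L(y,s+tz)\le L(y,s+t\delta e_y)<L(y,s)\qquad\forall t>0 .$$
Hence, whenever $\mathrm{er}^L_D[W]>0$, we have $\mathrm{er}^L_D[W+tW^*]<\mathrm{er}^L_D[W]$ for all $t>0$. Every local minimizer therefore has zero risk. This proves (b). □

## C Proof of Theorem 3

We identify $\mathbb R^{2n-2}$ isometrically with $V\times V$. An instance is then a pair $(s,z)$, and a model is a triple $W=(M,B,v)$ with
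$$W(s,z)=Ms+Bz+v .$$
Let $W^\circ=(I,0,0)$ and
$$\mathcal Z=\{((s,z),y): y\in[n],\ s\in V,\ z\in C_y\}.$$
Every finitely supported distribution on $\mathcal Z$ is separated by $(0,I,0)$. For a vector $p$ with positive entries, write $\Lambda_p(s)=\sum_yp_yL(y,s)$. We need three lemmas.

**Lemma 6.** *If a linear map $A:V\to V$ satisfies $AC_y\subseteq\overline{C_y}$ for all $y$, then $A=\beta I$ with $\beta\ge0$.*

*Proof.* By continuity, $A$ maps each $\overline{C_y}$ into itself. The set $\bigcap_{y\ne k}\overline{C_y}$ is the ray spanned by $r_k=\mathbf 1/n-e_k$. Thus $Ar_k=\beta_kr_k$ with $\beta_k\ge0$. The $r_k$ span $V$, and up to scaling their only linear relation is $\sum_kr_k=0$. Applying $A$ to this relation shows that all $\beta_k$ are equal. □

**Lemma 7.** *Let $L$ be admissible and not monotone, and let $r>0$. There is a finitely supported distribution $D_1$ on $\mathcal Z$ such that $\mathrm{er}^L_{D_1}[W]>\mathrm{er}^L_{D_1}[W^\circ]$ whenever $\|W-W^\circ\|=r$.*

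*Proof.* Suppose not, and let $\Sigma$ be this sphere. As $D$ ranges over finitely supported distributions on $\mathcal Z$, the functions $\mathrm{er}^L_D[\cdot]-\mathrm{er}^L_D[W^\circ]$ form a convex subset of $C(\Sigma)$. This subset misses the open convex cone of strictly positive functions. The Hahn–Banach and Riesz representation theorems give a probability measure $\nu$ on $\Sigma$ such that
$$\int L(y,Ms+Bz+v)\,d\nu(M,B,v)\le L(y,s)\qquad\forall y,\ s\in V,\ z\in C_y.\tag{4}$$
By continuity, (4) also holds for $z\in\overline{C_y}$, including $z=0$. We now determine the support of $\nu$.

*Step 1: $B$ is scalar.* Fix $y$ and $z\in C_y$. If $Bz\notin\overline{C_y}$, then $Ms+tBz+v\notin C_y$ for all large $t$. Replace $z$ by $tz$ in (4) and let $t\to\infty$. By (L2) and Fatou's lemma,
$$c\,\nu\{Bz\notin\overline{C_y}\}\le L(y,s)\qquad\forall s.$$
By (L1), the right side has infimum $0$. The open set $\{Bz\notin\overline{C_y}\}$ is therefore null, so it misses $\operatorname{supp}\nu$. This holds for all $y$ and $z\in C_y$. By Lemma 6, every point of the support has $B=\beta I$ for some $\beta\ge0$.

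*Step 2: $M$ is scalar.* Take $z=0$ and $s\in C_y$, and replace $s$ by $ts$. The same argument gives
$$c\,\nu\{Ms\notin\overline{C_y}\}\le\lim_{t\to\infty}L(y,ts)=0 .$$
So every point of the support has $M=\alpha I$ for some $\alpha\ge0$.

*Step 3: $\alpha=1$ and $v=0$.* For $j\in\{1,2\}$, choose $p$ with $p_j=1$ and with its other entries positive and so small that $\inf\Lambda_p<c$. This is possible by (L1). By (L3), the set $K_j$ of minimizers of $\Lambda_p$ is nonempty and compact. By (L2), $K_j\subseteq C_j$, so $K_1\cap K_2=\emptyset$.

For $s\in K_j$, summing (4) with weights $p_y$ at $z=0$ gives $\int\Lambda_p(\alpha s+v)\,d\nu\le\min\Lambda_p$. By continuity, $\alpha s+v\in K_j$ at every point of the support. So at each such point, the map $s\mapsto\alpha s+v$ sends both $K_1$ and $K_2$ into themselves.

If $\alpha<1$, all its orbits converge to one point, which would lie in $K_1\cap K_2$. If $\alpha>1$, the distance between an orbit in $K_1$ and an orbit in $K_2$ diverges, contradicting compactness. Thus $\alpha=1$, and boundedness of the orbits gives $v=0$.

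*Step 4.* The only point of $\Sigma$ of the form $(I,\beta I,0)$ with $\beta\ge0$ has $\beta=r/\sqrt{n-1}>0$. So $\nu$ is a point mass, and (4) reads $L(y,s+\beta z)\le L(y,s)$ for all $y$, $s$ and $z\in\overline{C_y}$. Hence $L$ is monotone, a contradiction. □

The third lemma lets separable data imitate label noise. Fix an orthonormal basis $o_1,\dots,o_{n-1}$ of $V$, and set
$$\Gamma_N=\Big\{N^{-2}\sum_ik_io_i:\ k_i\in\{0,\dots,N-1\}\Big\},\qquad z^N_y=N^{-3}(e_y-\mathbf 1/n)\in C_y .$$
For $u\in V$ and a probability vector $p$, let $A_N(u,p)$ be the law of $((S,z^N_Y),Y)$, where $S$ is uniform on $u+\Gamma_N$ and $Y\sim p$ is independent of $S$. It is supported on $\mathcal Z$.

A *chamber* is the set of vectors in $V$ with a given strict ordering of the coordinates. Call $s$ *good* for $W$ if the $n$ vectors $W(s,z^N_y)$, $y\in[n]$, lie in one chamber.

**Lemma 8.** *Let $K$ be a compact set of models, each satisfying $M^\top(e_k-e_l)\ne0$ for all $k\ne l$. For all large $N$, all $W\in K$ and all $u\in V$, at most a fraction $n^2/N$ of $u+\Gamma_N$ is not good for $W$.*

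*Proof.* By compactness there are $\delta,C>0$ such that for each $W\in K$ and $k\ne l$, we have $|\langle e_k-e_l,Bz^N_y\rangle|\le CN^{-3}$ for all $y$, and $|\langle e_k-e_l,Mo_i\rangle|\ge\delta$ for some $i$. Along a grid line in direction $o_i$, the values of $\langle e_k-e_l,Ms+v\rangle$ are spaced at least $\delta N^{-2}$ apart. For $N>2C/\delta$, at most one of these $N$ values lies in $[-CN^{-3},CN^{-3}]$. At the other grid points, the strict order of scores $k$ and $l$ does not depend on $y$. A union bound over pairs finishes the proof. □

*Proof of Theorem 3.* **Part 1: statement (a).** For $z\in C_y$, the function $t\mapsto L(y,s+tz)$ is nonincreasing. For large $t$ we have $s+tz/2\in C_y$, so $L(y,s+tz)\le L(y,tz/2)\to0$. Take $s=W(X)$ and $z=W^*(X)$, and apply dominated convergence. Since $W^*\neq0$, the ray $W+tW^*$ meets the boundary of every compact set containing $W$. So no compact set is a trap.

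**Part 2: statement (b).** We may assume $\epsilon<1$. Let $K$ be the closed ball of radius $1/2$ about $W^\circ$, and take $D_1$ from Lemma 7 with $r=1/2$. Let $p$ be uniform on $[n]$, and let $u$ minimize $\Lambda_p$, which is possible by (L3). Set
$$D^N=(1-\epsilon/2)\,A_N(u,p)+(\epsilon/2)\,D_1 .$$
Uniformly on $K$, the risk under $A_N(u,p)$ converges to $\Lambda_p(Mu+v)$, which is minimized at $W^\circ$. On the boundary of $K$, the risk under $D_1$ exceeds its value at $W^\circ$ by at least a fixed positive amount. Hence $K$ is a trap for $D^N$ when $N$ is large.

Every model in $K$ has invertible $M$, so Lemma 8 applies. At a good grid point the prediction is unique and independent of the uniform label. Therefore, for large $N$ and all $W\in K$,
$$\mathrm{er}^{\text{0-1}}_{D^N}[W]\ge\Big(1-\frac\epsilon2\Big)\Big(1-\frac{n^2}{N}\Big)\Big(1-\frac1n\Big)\ge1-\frac1n-\epsilon .\qquad\square$$

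## D Proof of Theorem 4

*Proof.* For (a), note that $T^{\rm sp}(te_1)=(t,-t,\dots,-t)$ and $T^{\rm sp}(te_1+te_2)=(0,0,-t,\dots,-t)$. Thus
$$L(3,te_1)-L(3,te_1+te_2)=\phi(-t)+\phi(t)-2\phi(0),$$
which is positive for large $t$.

For (b), we use the notation of Appendix C. Part 1 builds a noisy problem with a unique stationary point. Part 2 makes it separable and places a trap at that point. Part 3 shows that every trajectory enters the trap.

**Part 1.** The loss is
$$L(y,s)=\sum_k\ln\big(1+e^{T^{\rm sp}_k(s)}\big)-T^{\rm sp}_y(s).$$
It is globally Lipschitz, and on each chamber it agrees with a smooth function on $V$. The subdifferential of $L(y,\cdot)$ or of $\Lambda_p$ at $s$ is the convex hull of the gradients of the pieces whose chambers contain $s$ in their closure.

Let $q_k=\sigma(T^{\rm sp}_k(s))$ and $h_k=q_k-\mathbf 1(k=y)$. On a chamber with winner $i$ and runner-up $i'$, we have $q_i+q_{i'}=1$ and
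$$\frac{\partial L}{\partial s_k}=\begin{cases}h_i-\sum_{l\ne i}h_l&k=i,\\ h_{i'}-h_i&k=i',\\ h_k&\text{otherwise.}\end{cases}\tag{5}$$

Let $p=(0.7,\,0.25,\,p_0,\dots,p_0)$ with $p_0=0.05/(n-2)$. Define $u\in C_1$ by $\sigma(u_2-u_1)=0.275$ and $\sigma(u_k-u_1)=p_0$ for $k\ge3$. We claim:

- (P1) If $s\notin C_1$ and $g\in\sum_yp_y\,\partial L(y,s)$, then $\|g\|\ge0.05$.
- (P2) If $s\in C_1$, $g\in\partial\Lambda_p(s)$ and $\|g\|\le\min(0.01,p_0/2)$, then $\|s-u\|\le C\|g\|$.

Here and below, $C$ denotes constants depending only on $n$.

For (P1), we have $q_1\le1/2$, and class 1 can be the winner of an adjacent chamber only if it is tied with the runner-up. In all three cases of (5), the derivative in $s_1$ is therefore at most $-1/2$ when $y=1$, and at most $1$ when $y\ne1$. So $g_1\le-0.35+0.3$.

For (P2), (5) gives a probability vector $\theta$, supported on the runners-up, such that
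$$g_k=(1+\theta_k)q_k-p_k-0.3\,\theta_k\qquad(k\ge2).$$
It follows that $q_2\ge0.24$ and $q_k\le0.185$ for $k\ge3$. So class 2 is the only runner-up, and
$$q_2=0.275+g_2/2,\qquad q_k=p_0+g_k\quad(k\geq 3).$$
Since $s_k-s_1=\sigma^{-1}(q_k)$ for $k\ge2$, (P2) follows.

The same formulas show that $\Lambda_p$ is smooth near $u$, with zero gradient at $u$. Also,
$$\Lambda_p(s)\ge p_0\big(\max_ks_k-\min_ks_k\big).$$
So $\Lambda_p$ has a global minimizer, and by (P1) and (P2) this minimizer is $u$.

**Part 2.** Let $(u^j,p^j)$, $j\in[n]$, be the cyclic shifts of $(u,p)$, indexed so that $u^j\in C_j$. By symmetry, (P1) and (P2) hold for each shift.

Modulo $\mathbf 1$, the vector $u$ equals $(\beta_1,\beta_2,0,\dots,0)$ with $\beta_1>\beta_2>0$. The associated circulant matrix has eigenvalues $\beta_1+\beta_2\omega\ne0$, where $\omega^n=1$. So the $u^j$ span $V$. They also sum to zero, and hence the vectors $(u^j,1)$ form a basis of $V\times\mathbb R$. Consequently,
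$$Q(M,v)=\frac1n\sum_j\Lambda_{p^j}(Mu^j+v)$$
is minimized at $(I,0)$, is smooth near that point, and is at least $\|(M,v)\|/C$.

Choose a closed ball $K$ about $W^\circ$ on which $Mu^j+v\in C_j$ for all $j$. By (a) and Lemma 7, there are $D_1$ and $\Delta>0$ with $\mathrm{er}^L_{D_1}\ge\mathrm{er}^L_{D_1}[W^\circ]+\Delta$ on the boundary of $K$. These choices depend only on $n$. Let $\eta\in(0,1/6]$ be sufficiently small in terms of $n$, as required below, and set
$$D^N=\frac{1-\eta}{n}\sum_jA_N(u^j,p^j)+\eta D_1,\qquad F_N=\mathrm{er}^L_{D^N},\qquad F=(1-\eta)Q+\eta\,\mathrm{er}^L_{D_1}.$$
The functions $F_N$ are $C$-Lipschitz, and
$$|F_N(W)-F(W)|\le C\|W\|/N,\qquad F\ge F(W^\circ)+\eta\Delta\ \text{ on the boundary of }K.\tag{6}$$
For large $N$, every model in $K$ predicts $j$ on the whole support of $A_N(u^j,p^j)$. Its error is therefore at least $0.3(1-\eta)\ge1/4$.

The required distribution is the image of $D^N$ under $(s,z)\mapsto(\xi s,z/N)$, for $N$ large in terms of $R$. The constant $\xi\in(0,1]$ is fixed so that all instances lie in the unit ball for large $N$. A model $(M',B',v)$ acts on this image as $(M,B,v)=(\xi M',B'/N,v)$ acts on $D^N$. In the latter coordinates, trajectories satisfy $\|W(0)\|\le R$, $\|B(0)\|\le R/N$, and
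$$(\dot M,\dot B,\dot v)=-(\xi^2G_M,\ N^{-2}G_B,\ G_v),\qquad G=(G_M,G_B,G_v)\in\partial F_N(W).$$

We use the following chain rule (Davis et al., 2020, Theorem 5.8). If a locally Lipschitz function $\Phi$ is definable in an o-minimal structure and $W(\cdot)$ is absolutely continuous, then for almost all $t$, $\frac{d}{dt}\Phi(W(t))=\langle G,\dot W(t)\rangle$ for every $G\in\partial\Phi(W(t))$. The function $F_N$ is definable in the real exponential field, so
$$\frac{d}{dt}F_N=-\xi^2\|G_M\|^2-N^{-2}\|G_B\|^2-\|G_v\|^2\quad\text{almost everywhere.}\tag{7}$$

**Part 3.** By (7), it suffices to show that for large $N$ every trajectory reaches a point of $K$ at which $F_N$ is below its minimum on the boundary of $K$. Suppose that for infinitely many $N$ some trajectory does not, and consider these trajectories.

Their initial risks are bounded uniformly in $N$. By (7), there is a time in $[0,N]$ at which $\|G_M\|^2+\|G_v\|^2=O(1/N)$. Let $W_N=(M_N,B_N,v_N)$ be the model at that time. Then $\|B_N\|\le(R+C)/N$. The risk $F_N(W_N)$ is bounded, so (6) and the linear growth of $Q$ show that $W_N$ is bounded. Pass to a subsequence with $W_N\to W=(M,0,v)$, and put $s^j=Mu^j+v$.

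By the subdifferential sum rule,
$$(G_M,G_v)=\frac{1-\eta}{n}\sum_jg^j_N\,(u^j,1)^\top+\eta H_N+O(1/N),\qquad\|H_N\|\le C.$$
Here $g^j_N$ is the average over $s\in u^j+\Gamma_N$ of vectors $\sum_yp^j_y\,g_{s,y}$, with $g_{s,y}\in\partial L(y,W_N(s,z^N_y))$. Along a further subsequence, $g^j_N\to g^j$. The left side tends to zero and the $(u^j,1)$ form a basis, so
$$\|g^j\|\le C\eta .$$

Subdifferentials are convex and upper semicontinuous, so $g^j\in\sum_yp^j_y\,\partial L(y,s^j)$. For small $\eta$, (P1) gives $s^j\in C_j$ for every $j$. For $k\ne l$, the function $\langle e_k-e_l,Ms+v\rangle$ is then positive at $s=u^k$ and negative at $s=u^l$. Hence $M^\top(e_k-e_l)\neq0$, and Lemma 8 applies to a compact neighborhood of $W$.

At a good grid point, all $n$ vectors $g_{s,y}$ are gradients of pieces belonging to the same chamber. For large $N$, the closure of that chamber contains $s^j$. So $\sum_yp^j_yg_{s,y}$ is within $o(1)$ of $\partial\Lambda_{p^j}(s^j)$, uniformly over good points. The other grid points contribute $O(1/N)$ to $g_N^j$. Hence $g^j\in\partial\Lambda_{p^j}(s^j)$.

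For small $\eta$, (P2) now gives $\|s^j-u^j\|\le C\eta$ for all $j$, and so $\|W-W^\circ\|\le C\eta$. Since $Q$ is smooth near its minimizer and $\mathrm{er}^L_{D_1}$ is Lipschitz,
$$F(W)\le F(W^\circ)+C\eta^2 .$$
For small $\eta$, the model $W$ is thus interior to $K$ and satisfies $F(W)<F(W^\circ)+\eta\Delta$. By (6), for large $N$ in the subsequence, $W_N$ lies in $K$ and has risk below the boundary minimum. This is a contradiction. □

## E Proof of Theorem 5

*Proof.* **Part 1: one example.** Fix $y$, $s$ and a pair attaining $\mu(s)$. Let $f=T^{\rm mid}(s)$, and let $g$ be the gradient in $s$ of the corresponding smooth piece of $L(y,\cdot)$. Then $\sum_kg_k=0$. The computation leading to (3) gives $g_k\ge0$ for $k\ne y$. Put
$$h=-g_y/\lambda,\qquad S=\lambda\sigma(-f_y)+\sum_{k\ne y}\sigma(f_k).$$
If $y$ is in the pair, then $\lambda h=S/2$. Otherwise $h=\sigma(-f_y)$. Using $f_k\le-f_y$ for $k\neq y$ and $n-1\le3\lambda$, we obtain in both cases
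$$\tfrac12\sigma(-f_y)\le h\le2,\qquad S\le4\lambda h .$$
On a mistake or a tie for the maximum, $f_y\le0$, and so $h\ge1/4$. The signs of the entries of $g$ give
$$\|g\|^2\le2\lambda^2h^2,\qquad\langle g,W^*(x)\rangle\le-\gamma\lambda h.\tag{8}$$
For $\theta\ge1$ and every real $t$, we have $t\sigma(-t)\le\theta\sigma(-t)+\theta e^{-\theta}$. Since $f$ is linear in $s$ on the piece,
$$-\langle g,s\rangle=\lambda f_y\sigma(-f_y)-\sum_{k\ne y}f_k\sigma(f_k)\le4\lambda\theta\big(h+e^{-\theta}\big).\tag{9}$$

**Part 2: statement (a).** The inner product $\langle G,W^*\rangle$ is at most the Clarke directional derivative of the risk in direction $W^*$. The loss is Lipschitz, so by Fatou's lemma this derivative is at most the expectation of the corresponding derivatives for single examples. By (8), each of these is nonpositive, and is at most $-\gamma\lambda/4$ on a mistake. Hence
$$-\|G\|\le\langle G,W^*\rangle\le-\frac{\gamma\lambda}{4}\,\mathrm{er}^{\text{0-1}}_D[W].$$

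**Part 3: statement (b).** We follow the perceptron argument, as adapted to gradient descent by Brutzkus et al. (2018). The update is
$$W_{t+1}=W_t-\frac{g_t\,(x_t,1)^\top}{\lambda\rho^2}.$$
Let $\theta=\ln m$ and $H=\sum_{t=1}^mh_t$. The number of mistakes is at most $4H$. From (8), (9) and $h_t\le2$,
$$\langle W_{m+1},W^*\rangle\ge\frac{\gamma H}{\rho^2}-\|W_1\|,\qquad\|W_{m+1}\|^2\le\|W_1\|^2+\frac{12\theta H+8\theta}{\rho^2}.$$
If $H\ge1$ and $\gamma H/\rho^2\ge\|W_1\|$, then squaring the first inequality and comparing it with the second gives
$$H\le\frac{20\theta\rho^2}{\gamma^2}+\frac{2\rho^2\|W_1\|}{\gamma}.$$
In the remaining cases this bound is immediate, using $\gamma\le\sqrt2\rho$ when $H<1$. Multiplying by $4$ proves (b). □
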